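\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rnk}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Separating hidden confounders from quadratically many unlinked genetic variance components in gene expression data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random effect models for gene expression data split the covariance between $n$ samples into contributions from known covariates, hidden confounders and noise. In genetic studies the known covariates are markers. These outnumber the samples and span the whole sample space, so current methods retain only a few of them. Here we prove that such selection is unnecessary for up to quadratically many markers, provided that the genotypes are independent, bounded and standardized, and that the marker effects are independent given the latent effects. Fix $\eps>0$ and take $d\le(1-\eps)n^2/2$ markers. With high probability, the following statements hold for all sets of $p\le cn$ latent factors, where $c$ is a small constant, whatever their strength and their dependence on the genotypes. Any two decompositions of the same covariance matrix differ in at most $(2+\eps)p$ marker variances. If every marker has squared cosine at most $1/2-\eps$ with the latent space, a semidefinite program recovers all components exactly. None of the constants in $n^2/2$, $2p$ and $1/2$ can be improved. Under the same overlap condition, with bounded non-latent covariance and $m\gtrsim n$ independent Gaussian genes, a convex estimator of the marker variances has Huber loss $O((d+np)/m)$. When $d\ge np$ and $m\gtrsim(d/n)^2$, this rate is optimal even for data without hidden confounders.
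\end{abstract}

\section{Introduction}

A genetic variant that regulates many genes leaves a trace in expression data that resembles the trace of a batch effect or an unrecorded environmental exposure: each adds a rank-one term to the covariance between samples. Ignoring hidden factors produces spurious regulatory hotspots \cite{leek,kang}, while correcting for them can remove genuine ones \cite{listgarten,fusi}. Telling the two apart is a central problem in the mapping of expression quantitative trait loci.

The \textsc{panama} model addresses it by fitting a variance component for each known covariate jointly with a low-rank latent component \cite{fusi}, and the same construction is used for single-cell data \cite{buettner}. Malik and Michoel \cite{malik} allowed arbitrary correlations between the random effects and obtained an analytic restricted maximum-likelihood solution, \textsc{lvreml}. Their analysis isolates two obstacles. First, $n$ linearly independent covariates already account for all variation in $n$ samples. Markers are therefore screened one at a time or replaced by a few principal components \cite{malik}, or added heuristically during the fit \cite{fusi}. Second, a symmetry of their model makes the overlap between latent and known factors undeterminable. This leaves open how many known variance components can be separated from hidden confounders, and how much overlap can be tolerated.

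Existing theory covers neighbouring cases. Guarantees for confounder adjustment typically concern a small number of covariates or variance components \cite{wang,mckennan}. When the covariates are the $n$ coordinate vectors, the model is classical factor analysis, and Saunderson et al.\ \cite{saunderson} proved that trace minimization succeeds for every latent space of coherence below $1/2$. When there are no latent factors, results on activity detection in wireless networks show that on the order of $n^2$ random rank-one components can be estimated, up to logarithmic factors for larger dictionaries \cite{fengler}. Semidefinite programs with quadratically many random rank-one matrices also arise in overcomplete independent component analysis \cite{podosinnikova} and in ellipsoid fitting \cite{bmmp}, whose sharp threshold was recently established \cite{mw,cptx,ks}. To our knowledge, no previous result separates quadratically many known components from a latent space that may depend arbitrarily on them. Such dependence is what makes a latent factor a confounder.

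Here we solve this problem for unlinked markers with conditionally independent effects, when the number of latent factors is at most a small multiple of $n$. We show that the number of markers can approach $n^2/2$, the number of distinct entries in the covariance matrix, and that no sparsity of the marker variances is needed. Throughout this range, each latent factor can make two fits disagree on only about two markers. If all markers stay at an angle of more than $45^\circ$ from the latent space, by a fixed margin, convex optimization recovers the model exactly. We also give error bounds for finitely many genes.

\section{Results}

\subsection{A random effect model with more known covariates than samples}

Let $Z=(z_1,\dots,z_d)\in\R^{n\times d}$ and $X\in\R^{n\times p}$ contain the known and latent factors. In the model of \cite{malik}, the expression profile of gene $i$ is $y_i=Z\mathbf v_i+X\mathbf w_i+\mathbf e_i$. The effects $(\mathbf v_i,\mathbf w_i)$ are centred Gaussian with covariance $\left(\begin{smallmatrix}B&D\\D^T&A\end{smallmatrix}\right)$, where we take $A$ invertible, and the noise $\mathbf e_i$ is independent of them with covariance $\sigma^2I$. Completing the square, the covariance of $y_i$ is
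\[
K=Z(B-DA^{-1}D^T)Z^T+L+\sigma^2I,\qquad L=(X+ZDA^{-1})A(X+ZDA^{-1})^T.
\]
If $Z$ has rank $n$, the first term can equal any positive semi-definite matrix, so some restriction is unavoidable. We assume that the marker effects are independent given the latent effects, that is, $B-DA^{-1}D^T=\diag(\beta)$. Then
\begin{equation}\label{eq:model}
K=\sum_{k=1}^d\beta_kz_kz_k^T+L+\sigma^2I,\qquad \beta\ge0,\quad L\succeq0,\quad \rnk L\le p.
\end{equation}
This includes the \textsc{panama} model, where $D=0$ and $B$ is diagonal. The symmetry identified in \cite{malik}, $X\mapsto X-ZM$ and $\mathbf v_i\mapsto\mathbf v_i+M\mathbf w_i$, changes neither $\beta$ nor $L$. Note that $L$ depends on $Z$ whenever $D\neq0$, even if $X$ does not. We call the column space of $L$ the latent space. With $P$ the orthogonal projection onto it, we define the \emph{overlap}
\[
\mu(L)=\max_k\frac{\|Pz_k\|_2^2}{\|z_k\|_2^2}.
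\]

We model unlinked markers by assuming that $\sqrt n\,Z$ has independent entries with mean zero, variance one and absolute value at most $b$. This covers standardized genotypes of unrelated individuals with allele frequencies bounded away from zero and one. We fix $0<\eps<1/2$ and assume
\begin{equation}\label{eq:range}
d\le(1-\eps)\frac{n^2}2,\qquad 1\le p\le c_0n,
\end{equation}
where $c_0>0$ depends only on $b$ and $\eps$. All results hold on one event for $Z$, whose complement has probability exponentially small in $n$. The parameters in eq.~\eqref{eq:model} may thus be chosen after seeing the genotypes.

\subsection{Competing decompositions differ in at most about two markers per latent factor}

A single latent factor can make two marker variances ambiguous. Indeed, the matrix
\begin{equation}\label{eq:example}
(2-a)z_1z_1^T+(2-a^{-1})z_2z_2^T+x_ax_a^T,\qquad x_a=a^{1/2}z_1+a^{-1/2}z_2,
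\end{equation}
is the same for all $a\in(1/2,2)$. Using disjoint pairs, $p$ factors affect $2p$ markers. One might expect much worse when $d\gg n$, because each marker is then a linear combination of the others in many ways.

We prove that nothing substantially worse occurs. Under eq.~\eqref{eq:range}, and with no assumption on the overlap, any two decompositions \eqref{eq:model} of the same $K$ have the same $\sigma^2$ and differ in at most $(2+\eps)p$ of the $\beta_k$ (Theorem~\ref{thm:ident}, Section~\ref{sec:ident}).

\subsection{Trace minimization recovers all components when the overlap is below one half}

To compute the decomposition, consider the semidefinite program
\begin{equation}\label{eq:sdp}
\text{minimize }\tr\hat L\quad\text{subject to}\quad K=\sum_k\hat\beta_kz_kz_k^T+\hat L+\hat\sigma^2I,\quad \hat\beta\ge0,\ \hat L\succeq0,\ \hat\sigma^2\ge0.
\end{equation}
It is the analogue of minimum trace factor analysis \cite{ledermann,saunderson}, and it requires neither a screening threshold nor the number of latent factors. Under eq.~\eqref{eq:range}, if $\mu(L)\le1/2-\eps$, its unique solution is the true $(\beta,L,\sigma^2)$ (Theorem~\ref{thm:exact}, Section~\ref{sec:exact}). For $D=0$ this determines the span of the true latent factors, and hence their overlap with each marker.

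The condition allows strong confounding. For instance, the latent factor $z_1+z_2+z_3$ has overlap close to $1/3$. The single-covariate screening statistic of \cite{malik} attributes about a third of that factor's variance to each of the three markers, whether or not they have effects of their own, whereas eq.~\eqref{eq:sdp} separates the two contributions.

Both thresholds are optimal for any method (Proposition~\ref{prop:sharp}). Identifiability fails for $d\ge n(n+1)/2$ by a dimension count, and example \eqref{eq:example} shows that it fails when overlaps up to $1/2+\eps$ are allowed.

\subsection{A convex estimator attains the optimal rate when markers and genes are numerous}

Given $m$ independent genes, let $S=\frac1m\sum_iy_iy_i^T$ and consider
\begin{equation}\label{eq:est}
\min_{\hat\beta\ge0,\ \hat L\succeq0,\ \hat\sigma^2\ge0}\ \frac12\Bigl\|S-\sum_k\hat\beta_kz_kz_k^T-\hat L-\hat\sigma^2I\Bigr\|_F^2+\lambda\tr\hat L.
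\end{equation}
We take $\lambda$ to be a large constant times $\kappa\sqrt{n/m}$, where $\kappa$ is a known upper bound on the largest eigenvalue of $K-L$. Errors are measured by the Huber-type loss
\[
\ell_\lambda(\delta)=\sum_k\min\{\delta_k^2,\lambda|\delta_k|\}.
\]
Under eq.~\eqref{eq:range}, if $\mu(L)\le1/2-\eps$ and $m/n$ exceeds a constant, then with high probability
\[
\ell_\lambda(\hat\beta-\beta)\le C\kappa^2\,\frac{d+np}m
\]
(Theorem~\ref{thm:rate}, Section~\ref{sec:finite}). The eigenvalues of $L$ do not appear, so the confounders may be very strong, undetectably weak, or a mixture of both.

If $d\ge np$, the average loss per marker is $O(\kappa^2/m)$, the same order as for a model with one marker. If also $m\ge(1+d/n)^2$, no estimator has a better worst-case order, even when it is told that $L=0$ (Theorem~\ref{thm:lower}).

\section{Discussion}

For unlinked markers with conditionally independent effects, the capacity of a random effect model is set by the number of pairs of samples. Markers that are linearly dependent as vectors remain distinguishable through the matrices $z_kz_k^T$, and a combination of many such matrices cannot imitate a few latent factors. Our results show that this remains true for genotype-dependent confounders, up to the limit given by counting parameters.

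The main restriction is the absence of linkage. The yeast data analysed in \cite{malik} have $d=42{,}052$ and $n^2/2\approx512{,}000$, but their markers are strongly linked and the theorems do not apply to them directly. We also retain the assumption of \cite{fusi,malik} that genes are independent and identically distributed. The constant $c_0$ produced by our proof is very small, and we have not studied the method numerically. Finally, we do not give an algorithm for overlaps above $1/2$, and we do not know whether the term $np$ in the error bound is necessary when $d<np$.

\section{Methods}

Complete proofs are given in the Supplementary Methods. Their core is Proposition~\ref{prop:main}, which determines the nuclear norm of the traceless part of $\sum_kv_kz_kz_k^T$ up to constants, for all $v$ simultaneously and all $d\le(1-\eps)n^2/2$.

Several techniques are borrowed. The proof of Proposition~\ref{prop:main} follows the volumetric approach to Kashin's theorem \cite{kashin,szarek}, with the division into nearly sparse and spread vectors used in \cite{rv08}, and a decoupling of characteristic functions as in \cite{gotze}. Norm bounds for the Gram matrix of the $z_kz_k^T$ are also central in \cite{bmmp}. The part of our test matrix that treats the largest coefficients is modelled on the certificate of \cite{saunderson}, where the constant $1/2$ first appeared. The final step of the error analysis is standard for penalized matrix decomposition \cite{anw}.

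\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\theequation{S\arabic{equation}}
\begin{center}\LARGE\bfseries Supplementary Methods\end{center}

\section{Preliminary results}

The letters $c,C$ denote positive constants that depend only on $b$ and $\eps$, unless stated otherwise, and may change between occurrences. ``With high probability'' means with probability at least $1-Ce^{-cn}$, so we may assume that $n$ is large. We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the operator, Frobenius and nuclear norms, and $M^\circ=M-(\tr M/n)I$ for the traceless part of $M$.

For a vector $v$, let $v_1^*\ge v_2^*\ge\dots$ be the sorted absolute values of its entries, followed by zeros. Let $v_{\le j}$ retain the $j$ entries of largest modulus, and put $v_{>j}=v-v_{\le j}$. For an integer $1\le h\le n$, define norms on vectors and on symmetric matrices by
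\begin{align*}
|v|_h&=\max\{\ip uv:\|u\|_\infty\le1,\ \|u\|_2\le\sqrt h\}=\min_{v=x+y}\bigl(\|x\|_1+\sqrt h\|y\|_2\bigr),\\
|M|_h&=\max\{\ip WM:W=W^T,\ \|W\|\le1,\ \|W\|_F\le\sqrt h\}.
\end{align*}
Thus $|M|_h\le\min\{\|M\|_*,\sqrt h\|M\|_F\}$ and $|M|_n=\|M\|_*$. The quantity $\|v_{>j}\|_2$ is the distance from $v$ to the $j$-sparse vectors, and $\|x_{>j}\|_2\le\|x\|_1/\sqrt j$. Hence
\begin{equation}\label{eq:norm}
\sum_{k\le h}v_k^*\le|v|_h,\qquad \sqrt j\,\|v_{>j}\|_2\le|v|_h\quad(1\le j\le h).
\end{equation}

We use the following published results.

\begin{lem}\label{lem:known}
Let $g$ have independent centred coordinates in $[-b,b]$.
\begin{enumerate}
\item[(i)] (Hanson--Wright \cite{hw}.) For every matrix $M$ and $t>0$,
\[
\Prob(|g^TMg-\E g^TMg|>t)\le2\exp\bigl(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\bigr).
\]
\item[(ii)] (Talagrand \cite{talagrand}.) If $f$ is convex and $\Lambda$-Lipschitz on the cube, then $\Prob(|f(g)-\E f(g)|>t)\le Ce^{-ct^2/\Lambda^2}$.
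\item[(iii)] (\cite[Theorem 1 and Remark 2]{alpt}.) Let $\xi_1,\dots,\xi_d\in\R^N$ be independent, $d\le N$ and $\psi\ge1$. Suppose that $\|\xi_k\|_2\le\psi\sqrt N$ and $\E e^{|\ip{\xi_k}y|/\psi}\le2$ for all $k$ and all unit vectors $y$. Then the matrix with columns $\xi_k$ has norm at most $C\psi\sqrt N$ with probability at least $1-2e^{-c\sqrt N}$.
\item[(iv)] (Sudakov, see \cite{hdp}.) A set $T\subset\R^N$ is covered by $\exp(Cw^2/\delta^2)$ Euclidean balls of radius $\delta$, where $w=\E\sup_{x\in T}\ip\Gamma x$ and $\Gamma$ is standard Gaussian.
\end{enumerate}
\end{lem}

We also use Gaussian concentration and the textbook bounds on singular values of sub-Gaussian matrices \cite{hdp}. Any subset of the unit ball of an $s$-dimensional normed space contains a $\delta$-net with at most $(1+2/\delta)^s$ points.

\section{The model}

Throughout, $z_k=g_k/\sqrt n$, where all entries of $g_1,\dots,g_d$ are independent, with mean zero, variance one and modulus at most $b$. Except in Proposition~\ref{prop:sharp}(i), we assume $1\le d\le(1-\eps)n^2/2$. Define
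\[
\cZ(v)=\sum_kv_kz_kz_k^T,\qquad \cA(v)=\cZ(v)^\circ,
\]
and note that $\E\cA(v)=0$. A \emph{parameter} is a triple $(\beta,L,\sigma^2)$ with $\beta\ge0$, $L\succeq0$ and $\sigma^2\ge0$. Its covariance matrix is $K=\cZ(\beta)+L+\sigma^2I$.

\begin{lem}\label{lem:regular}
There is $C_0=C_0(b)$ such that for each $0<\eta\le1/10$ there is $0<\gamma\le1/10$ for which the following hold with high probability, with constants in the probability depending also on $\eta$.
\begin{enumerate}
\item[(a)] $\|\cA(v)\|_F\le C_0\|v\|_2$ and $|\cA(v)|_h\le C_0|v|_h$ for all $v$ and $h$.
\item[(b)] $|z_k^Tz_l-\delta_{kl}|\le\eta/2$ for all $k,l$, and $\|Z\|^2\le C_0(1+d/n)$.
\item[(c)] For any distinct $k_1,\dots,k_j$ with $j\le\gamma n$, there are orthonormal $o_1,\dots,o_j$ whose span contains $z_{k_1},\dots,z_{k_j}$, such that
\[
\sum_ia_i\|z_{k_i}-o_i\|_2\le\eta\sum_ia_i\qquad\text{whenever }a_1\ge\dots\ge a_j\ge0.
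\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) The vectors $\xi_k=(g_kg_k^T)^\circ\in\R^{n^2}$ have norm at most $b^2n$. Their marginals $\ip{\xi_k}M=g_k^TM^\circ g_k$ are centred, and sub-exponential by Lemma~\ref{lem:known}(i). Lemma~\ref{lem:known}(iii) gives the first bound. The second follows by writing $v=x+y$ and using $\|\cA(x)\|_*\le2b^2\|x\|_1$.

(b) Use Hoeffding's inequality with a union bound, and the norm bound for sub-Gaussian matrices.

(c) Construct the $o_i$ by Gram--Schmidt, choosing any new orthogonal unit vector if a residual vanishes. Let $P_i$ project onto the span of $o_1,\dots,o_{i-1}$. Lemma~\ref{lem:known}(i) gives $\E[\exp(c\|P_ig_{k_i}\|_2^2)\mid g_{k_1},\dots,g_{k_{i-1}}]\le e^{Ci}$. Therefore
\[
\Prob\Bigl(\sum_{i\le j}\|P_iz_{k_i}\|_2^2>\frac{\eta^2j}{16}\Bigr)\le e^{Cj^2-c\eta^2nj/16}\le e^{-c\eta^2nj/32}
\]
for $j\le\gamma n$ and $\gamma$ small. This allows a union bound over all $j\le\gamma n$ and the at most $n^{2j}$ sequences of length $j$. We have $\|z_{k_i}-o_i\|_2\le2\|P_iz_{k_i}\|_2+|\|z_{k_i}\|_2-1|$. By Cauchy--Schwarz and (b), $\sum_{i\le l}\|z_{k_i}-o_i\|_2\le\eta l$ for every $l\le j$. Summation by parts gives the claim.
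\end{proof}

With (c) we will use that $|z^TMz-o^TMo|\le3\|M\|\,\|z-o\|_2$ if $\|z\|_2\le2$ and $\|o\|_2=1$.

\section{Geometry of the model without latent variables}

We now reverse the second inequality of Lemma~\ref{lem:regular}(a). In this section, $\Omega_0$ is the event of Lemma~\ref{lem:regular} with $\eta=1/10$.

\subsection{Sparse combinations of markers}

\begin{lem}\label{lem:sparse}
There are $c_1,c_2>0$ such that, if $1\le s\le d$ and $s\log(ed/s)\le c_2nh$, then with high probability $|\cA(v)|_h\ge c_1|v|_h$ for all $s$-sparse $v$.
\end{lem}

\begin{proof}
Fix $v$ with $|v|_h=1$. Put $j=\min\{h,\lfloor\gamma n\rfloor\}$, $x=v_{\le j}$ and $w=v_{>j}$. By eq.~\eqref{eq:norm}, $\|w\|_2\le C/\sqrt h$.

On $\Omega_0$, apply Lemma~\ref{lem:regular}(c) to the support of $x$, ordered by decreasing modulus. Testing against $W=\sum_i\sgn(x_{k_i})o_io_i^T$ gives
\begin{equation}\label{eq:head}
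|\cA(x)|_h\ge(1-3\eta-2\gamma)\|x\|_1\ge\tfrac12\|x\|_1.
\end{equation}

Next choose $u$ attaining the maximum in the definition of $|w|_h$, with $u_kw_k\ge0$ for all $k$. By independence,
\[
\E\ip{\cA(u)}{\cA(w)}=(1-1/n)\sum_ku_kw_k\,\E\|z_k\|_2^4\ge\tfrac12|w|_h.
\]
For a unit vector $y$, the variable $y^T\cA(u)y$ is a centred quadratic form in the genotypes, with matrix $n^{-1}\diag(u)\otimes(yy^T)^\circ$. Both the norm and the squared Frobenius norm of this matrix are at most $1/n$. Lemma~\ref{lem:known}(i) and a $1/4$-net of the sphere show that $\|\cA(u)\|\le C$ with high probability. Also $\|\cA(u)\|_F\le C_0\sqrt h$ on $\Omega_0$. Thus $\ip{\cA(u)}{\cA(w)}\le C|\cA(w)|_h$ with high probability. The inner product is always at most $b^4d^2|w|_h$, so the exceptional event contributes $o(|w|_h)$ to its mean. Hence $\E|\cA(w)|_h\ge c|w|_h$.

Condition on values of the columns in the support of $x$ for which eq.~\eqref{eq:head} holds, and regard $f=|\cA(v)|_h$ as a function of the other columns. Its conditional mean is at least $|\cA(x)|_h$ by Jensen's inequality, and at least $\E|\cA(w)|_h-|\cA(x)|_h$ by the triangle inequality. Since $\|x\|_1+|w|_h\ge1$, the mean is at least a constant, which we call $4c_1$. Now
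\[
f=\max_W\Bigl(\ip W{\cA(x)}+\sum_kw_kz_k^TW^\circ z_k\Bigr),\qquad\|W^\circ\|\le2.
\]
With $f_0=2\sum_k|w_k|\|z_k\|_2^2$, both $f_0$ and $f+f_0$ are convex in the entries of the $g_k$. Their Lipschitz constants on the cube are at most $8b\|w\|_2/\sqrt n\le C/\sqrt{nh}$. Applying Lemma~\ref{lem:known}(ii) to both gives
\[
\Prob\bigl(\Omega_0\cap\{|\cA(v)|_h\le2c_1\}\bigr)\le Ce^{-cnh}.
\]
The $s$-sparse vectors with $|v|_h=1$ have a $(c_1/C_0)$-net in the norm $|\cdot|_h$ with at most $e^{Cs\log(ed/s)}$ points. For $c_2$ small, a union bound and Lemma~\ref{lem:regular}(a) complete the proof.
\end{proof}

\subsection{Spread combinations of markers}

Lemma~\ref{lem:sparse} covers all $v$ when $d$ is a small multiple of $n^2$. To approach $n^2/2$ we need a small-ball estimate with a nearly optimal exponent. Let $q=\lceil4/\eps\rceil$ and $N=\binom q2\lfloor n/q\rfloor^2$. For large $n$, we have $N-d\ge\eps n^2/4$.

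\begin{lem}\label{lem:ball}
There is $C=C(b,\eps)$ with the following property. Let $0<t<1$, $B\ge1$ and $n\ge n_0(t,B,b,\eps)$. If $\|\omega\|_2=1$ and $\|\omega\|_\infty\le B/n$, then for every fixed matrix $M$,
\[
\Prob\bigl(\|n\cA(\omega)-M\|_*\le tn^{3/2}\bigr)\le C^{n^2}t^N.
\]
\end{lem}

\begin{proof}
Choose disjoint sets $I_1,\dots,I_q$ of $\lfloor n/q\rfloor$ samples each. Let $\pi(M)\in\R^N$ collect the blocks $I_l\times I_{l'}$, $l<l'$, of a matrix $M$. Put $\xi=\pi(n\cA(\omega))=\sum_k\omega_k\pi(g_kg_k^T)$.

The nuclear ball of radius $tn^{3/2}$ has Gaussian width at most $2tn^2$. By Lemma~\ref{lem:known}(iv), it is covered by $C^{n^2}$ Frobenius balls of radius $tn$. It therefore suffices to bound $\Prob(\|\xi-y\|_2\le tn)$ for fixed $y$. With $\Gamma$ standard Gaussian in $\R^N$,
\begin{equation}\label{eq:fourier}
\Prob(\|\xi-y\|_2\le tn)\le e^{n^2/2}\,\E e^{-\|\xi-y\|_2^2/(2t^2)}\le e^{n^2/2}\,\E_\Gamma\prod_k|\phi_k(\omega_k\Gamma/t)|,
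\end{equation}
where $\phi_k(H)=\E e^{\mathrm i\ip H{\pi(g_kg_k^T)}}$.

Let $\mathcal R_r\subset\R^N$ be the set of arrays all of whose blocks have rank at most $r$. We claim that for each $R>0$ there is $r=r(R,b)$ such that
\begin{equation}\label{eq:cf}
|\phi_k(H)|\le2\exp\Bigl(-\frac{\dist(H,\mathcal R_r)^2}{4q^2}\Bigr)\qquad\text{for }\|H\|_2\le R.
\end{equation}
To see this, write $g=g_k$ and take any block $H_0$ of $H$, with row set $I$ and column set $J$. Given the coordinates outside $I\cup J$, the phase is $g_I^TH_0g_J$ plus a function of $g_I$ plus a function of $g_J$. Cauchy--Schwarz in $g_I$ yields
\[
|\phi_k(H)|^2\le\E_{\tilde g}\prod_{a\in I}\bigl|\E_{g_a}e^{\mathrm ig_a(H_0\tilde g)_a}\bigr|,
\]
where $\tilde g$ is the difference of two independent copies of $g_J$. Taylor's formula gives $|\E e^{\mathrm isg_a}|\le e^{-s^2/4}$ for $|s|\le1/b$.

For $\delta>0$, obtain $H_1$ from $H_0$ by setting to zero the rows of norm greater than $\delta$. Obtain $H_2$ from $H_1$ by setting to zero the singular values greater than $\delta$. Then $\rnk(H_0-H_2)\le2R^2/\delta^2$ and $\|H_1\tilde g\|_2\ge\|H_2\tilde g\|_2$. A fourth-moment bound gives $\Prob(\|H_1\tilde g\|_\infty>1/b)\le C\delta^2R^2$. The variable $\|H_2\tilde g\|_2^2$ has mean $2\|H_2\|_F^2$ and variance at most $C\|H_2^TH_2\|_F^2\le C\delta^2R^2$. By Chebyshev's inequality,
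\[
|\phi_k(H)|^2\le e^{1/4-\|H_2\|_F^2/2}+C\delta^2R^2\le3e^{-\|H_2\|_F^2/2},
\]
where $\delta$ is chosen such that $C\delta^2R^2\le e^{-R^2/2}$. Put $r=\lceil2R^2/\delta^2\rceil$. For the block farthest from having rank at most $r$, we have $\|H_2\|_F\ge\dist(H,\mathcal R_r)/q$. This proves eq.~\eqref{eq:cf}.

Choose $\Lambda=\Lambda(t)$ such that $\Prob(\|\Gamma\|_2>\Lambda n)\le t^{n^2}$, and take $R=B\Lambda/t$. The set $\mathcal R_r$ is closed under scalar multiplication and $\sum_k\omega_k^2=1$. Hence for $\|\Gamma\|_2\le\Lambda n$, the product in eq.~\eqref{eq:fourier} is at most
\[
2^d\exp\bigl(-\dist(\Gamma,\mathcal R_r)^2/(4q^2t^2)\bigr).
\]
A nearest point of $\mathcal R_r$ has norm at most $\Lambda n$. That part of $\mathcal R_r$ has a $tn$-net $\mathcal N$ of size at most $e^{C'n}$, with $C'$ depending on $q,r,\Lambda,t$ \cite[Lemma 3.1]{cp}. Thus $|\mathcal N|\le e^{n^2}$ for $n\ge n_0$, and
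\[
\dist(\Gamma,\mathcal R_r)^2\ge\tfrac12\min_{H\in\mathcal N}\|\Gamma-H\|_2^2-t^2n^2.
\]
Bounding the density of $\Gamma$ by $(2\pi)^{-N/2}$ gives $\E e^{-\|\Gamma-H\|_2^2/(8q^2t^2)}\le(2qt)^N$. Summing over $\mathcal N$, the right-hand side of eq.~\eqref{eq:fourier} is at most $C^{n^2}t^N$, with $C$ independent of $t$ and $B$.
\end{proof}

\subsection{Arbitrary combinations of markers}

\begin{prop}\label{prop:main}
There are $c_*,C_1>0$ such that, with high probability,
\[
c_*|v|_h\le|\cA(v)|_h\le C_0|v|_h
\]
for all $v\in\R^d$ and all integers $h$ with $\min\{n,C_1d/n\}\le h\le n$.
\end{prop}

\begin{proof}
The upper bound is Lemma~\ref{lem:regular}(a). For the lower bound, it suffices by a union bound to treat one $h$. Take $C_1=1/c_2$. If $d\le c_2nh$, use Lemma~\ref{lem:sparse} with $s=d$. Otherwise $h=n$ and $d>c_2n^2$, and Lemma~\ref{lem:sparse} applies with $s=\lfloor\rho n^2\rfloor$ for a small constant $\rho$.

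Let $|v|_n=1$. If $\sqrt n\|v_{>s}\|_2\le a$, where $a$ is a small constant, then
\[
\|\cA(v)\|_*\ge c_1(1-a)-C_0a\ge c_1/2.
\]
Let $\mathcal V$ be the set of the remaining unit vectors, and fix $v\in\mathcal V$. By eq.~\eqref{eq:norm}, $(s-n)(v_s^*)^2\le1/n$. Hence $\omega=v_{>s}/\|v_{>s}\|_2$ satisfies $\|\omega\|_\infty\le B/n$ for a constant $B$. Conditioning on the columns in the support of $v_{\le s}$, Lemma~\ref{lem:ball} gives
\[
\Prob(\|\cA(v)\|_*\le at)\le C^{n^2}t^N.
\]
The set $\mathcal V$ contains an $at/(2C_0)$-net in the norm $|\cdot|_n$ with at most $(C/t)^d$ points. The union bound over this net is at most $C^{n^2}t^{\eps n^2/4}$, which is below $e^{-n^2}$ for a small constant $t$. On $\Omega_0$ and outside this event, $\|\cA(v)\|_*\ge at/2$ for all $v\in\mathcal V$.
\end{proof}

From now on, $\Omega$ is the event on which Proposition~\ref{prop:main} and Lemma~\ref{lem:regular} hold, the latter with $\eta$ sufficiently small in terms of $\eps$, $c_*$ and $C_0$. These three constants do not depend on this choice of $\eta$. We write $\gamma$ for the corresponding constant of Lemma~\ref{lem:regular}, and we choose $c_0$ in eq.~\eqref{eq:range} last. The event $\Omega$ depends only on $Z$, and $\Prob(\Omega)\ge1-Ce^{-cn}$.

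\section{Identifiability of the full model}\label{sec:ident}

\begin{thm}\label{thm:ident}
Assume eq.~\eqref{eq:range} and $Z\in\Omega$. Let two parameters $(\beta,L,\sigma^2)$ and $(\beta',L',\sigma'^2)$ have the same covariance matrix, with $\rnk L\le p$ and $\rnk L'\le p$. Then $\sigma^2=\sigma'^2$, and $\beta_k\ne\beta'_k$ for at most $(2+\eps)p$ indices $k$.
\end{thm}

\begin{proof}
Put $v=\beta'-\beta$ and $t=\sigma'^2-\sigma^2$. Then $H=\cZ(v)+tI$ has rank at most $2p$. We first show that $a=v^*_{6p}$ is zero. Suppose that $a>0$, and let $w=v_{>6p}$.

The matrix $M=\cZ(w)+tI$ has rank at most $8p\le n/2$. Hence $\|M^\circ\|_*\le2\sqrt{8p}\|M\|_F$ and $\|M^\circ\|_F^2\ge\|M\|_F^2/2$. Since $M^\circ=\cA(w)$, Proposition~\ref{prop:main}, Lemma~\ref{lem:regular}(a) and eq.~\eqref{eq:norm} give
\[
|w|_n^2\le Cp\|w\|_2^2\le Cp\bigl(a|w|_n+|w|_n^2/n\bigr).
\]
For $c_0$ small, it follows that $|w|_n\le Cpa$. By eq.~\eqref{eq:norm} again, there is an integer $J>6$, depending only on $c_*$ and $C_0$, such that for $j=Jp$,
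\[
\|\cA(v_{>j})\|_F\le\frac{C_0|w|_n}{\sqrt{j-6p}}\le\frac{a\sqrt p}{20}.
\]
So at most $p$ eigenvalues of $\cA(v_{>j})$ exceed $a/20$ in modulus. Write $H-\cZ(v_{\le j})=\cA(v_{>j})+\tau I$. The left side has rank at most $j+2p<n-p$. Therefore $-\tau$ is an eigenvalue of $\cA(v_{>j})$ of multiplicity greater than $p$, and $|\tau|\le a/20$. It follows that $\cZ(v_{\le j})$ is within operator distance $a/10$ of a matrix of rank at most $3p$.

Write $\cZ(v_{\le j})=Z_1D_1Z_1^T$, where $Z_1$ holds the corresponding $\min\{j,d\}$ columns and $D_1$ is diagonal. By Lemma~\ref{lem:regular}(c), $\|Z_1-O\|_*\le\eta j\le p/2$ for some $O$ with orthonormal columns, since we may assume $\eta\le1/(2J)$. Hence there is $Z_2$ with $\rnk(Z_1-Z_2)\le p$ and $\|Z_2-O\|\le1/2$. The matrix $Z_2D_1Z_2^T$ is then within $a/10$ of a matrix of rank at most $5p$. But all singular values of $Z_2$ are at least $1/2$, so $Z_2D_1Z_2^T$ has at least $6p$ singular values of size $a/4$ or more. This is a contradiction.

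The support of $v$ therefore has size $s<6p$. Then $tI=H-\cZ(v)$ has rank less than $n$, so $t=0$. Let $Z_3$ hold the $s$ columns in the support. Again $\|Z_3-O\|_*\le\eta s$ for some $O$ with orthonormal columns, so $\rnk Z_3\ge(1-\eta)s$. Sylvester's rank inequality gives $2p\ge\rnk\cZ(v)\ge(1-2\eta)s$. For $\eta\le\eps/5$, this implies $s\le(2+\eps)p$.
\end{proof}

\section{Solution of the full model}\label{sec:exact}

\subsection{A test matrix orthogonal to the latent space}

Set
\begin{equation}\label{eq:h}
h=\min\{n,\lceil C_2(p+d/n)\rceil\},
\end{equation}
where $C_2\ge\max\{C_1,4\}$ is fixed in the next proof, and take $c_0\le1/C_2$. Then $h\ge C_2p$, and Proposition~\ref{prop:main} applies to this $h$.

\begin{lem}\label{lem:cert}
Assume eq.~\eqref{eq:range} and $Z\in\Omega$. Let $P$ be an orthogonal projection of rank at most $p$ with $\|Pz_k\|_2^2\le\frac{1-\eps}2\|z_k\|_2^2$ for all $k$, and let $Q=I-P$. For every $v\in\R^d$ there is a symmetric matrix $U$ with
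\[
UP=0,\quad U\succeq cQ,\quad \tr U=n,\quad \|U-I\|_F\le C\sqrt h,\quad \ip U{\cA(v)}\ge c|v|_h.
\]
\end{lem}

\begin{proof}
Let $\zeta\le\gamma$ be a small constant, and take $C_2\ge e^{1/\zeta}/\zeta$. Then $\sum_{p\le j\le\zeta h}1/j\ge1/\zeta$. By eq.~\eqref{eq:norm}, there is an integer $j\in[p,\zeta h]$ with $jv_j^*\le\zeta|v|_h$. Put $x=v_{\le j}$ and $w=v_{>j}$. Then
\begin{equation}\label{eq:gap}
j\|w\|_2^2\le jv_j^*\sum_{k\le h}v_k^*+j\|v_{>h}\|_2^2\le2\zeta|v|_h^2.
\end{equation}

Relabel the markers by decreasing $|v_k|$, and apply Lemma~\ref{lem:regular}(c) to the first $\min\{j,d\}$ of them. Call such an index \emph{good} if $\|z_k-o_k\|_2\le\eps/16$. The other indices contribute at most $16\eta\|x\|_1/\eps$ to $\|x\|_1$. For a good index, $\|Po_k\|_2\le\sqrt{(1-\eps)/2}+\eps/8$, so
\[
\mu_k:=\|Po_k\|_2^2\le\tfrac12-\tfrac\eps4.
\]
Let $J_+$ be the set of good indices with $x_k>0$. Let $F$ be the space spanned by the range of $P$ and all the $o_k$, so that $\dim F\le2j$. Let $\Pi$ project onto $F^\perp$.

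By Proposition~\ref{prop:main}, there is a traceless symmetric $W$ with
\[
\|W\|\le1,\qquad\|W\|_F\le\sqrt h,\qquad\ip W{\cA(w)}\ge\tfrac12c_*|w|_h,
\]
namely half the traceless part of a maximizer in the definition of $|\cA(w)|_h$. With $\theta=\eps^2/8$, define
\[
U_0=\theta(Q-\Pi)+4\sum_{l\in J_+}Qo_lo_l^TQ+\Pi+\tfrac12\Pi W\Pi.
\]
The first two terms act on $F$ and the last two on $F^\perp$. We have $U_0P=0$, $U_0\succeq\theta Q$ and $\|U_0-I\|\le4$. Write $U_0-I=\frac12W+M$. Then $\Pi M\Pi=0$, so $\rnk M\le4j$, and $\|M\|\le5$. In particular,
\[
|\tr U_0-n|\le20j\le20\zeta n,\qquad\|M\|_F\le10\sqrt j.
\]

For $k\in J_+$, we have $o_k^TU_0o_k\ge4(1-\mu_k)^2\ge1+\theta$. For a good index $k\notin J_+$, Bessel's inequality applied to $Po_k$ gives
\[
o_k^TU_0o_k\le\theta+4\sum_{l\ne k}(o_l^TPo_k)^2\le\theta+4\mu_k(1-\mu_k)\le1-\theta.
\]
These two bounds are where the threshold $1/2$ enters. We account for the indices that are not good, for the difference between $z_k$ and $o_k$, and for the trace term in $\cA$. For $\eta$ and $\zeta$ small, this gives
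\[
\ip{U_0-I}{\cA(x)}\ge\bigl(\theta-80\eta/\eps-12\eta-40\zeta\bigr)\|x\|_1\ge\tfrac12\theta\|x\|_1.
\]
For the remaining entries, Lemma~\ref{lem:regular}(a) and eq.~\eqref{eq:gap} give
\[
\ip{U_0-I}{\cA(w)}\ge\tfrac14c_*|w|_h-10C_0\sqrt j\|w\|_2\ge\tfrac14c_*|w|_h-10C_0\sqrt{2\zeta}\,|v|_h.
\]
Since $\|x\|_1+|w|_h\ge|v|_h$ and $\cA(v)$ is traceless, $\ip{U_0}{\cA(v)}\ge c|v|_h$ for $\zeta$ small.

Finally, put $U=nU_0/\tr U_0$. The scaling factor lies in $[1/2,2]$, and $\|U-I\|_F\le2\|U_0^\circ\|_F\le2\|U_0-I\|_F\le C\sqrt h$.
\end{proof}

\subsection{Trace minimization is exact}

\begin{lem}\label{lem:key}
Assume eq.~\eqref{eq:range} and $Z\in\Omega$. Let $L\succeq0$ have rank at most $p$ and $\mu(L)\le(1-\eps)/2$. For any $\hat L\succeq0$, $v\in\R^d$ and $\tau\in\R$, put $\Delta=\hat L-L$ and $R=\cA(v)+\tau I+\Delta$. Then
\[
c\bigl(|v|_h+\|\Delta\|_*\bigr)\le\tr\Delta+C\sqrt h\,\|R\|_F.
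\]
\end{lem}

\begin{proof}
Let $P$ project onto the range of $L$, and take $U$ from Lemma~\ref{lem:cert}. Because $UL=0$ and $\tr(U-I)=0$,
\begin{equation}\label{eq:trace}
\tr\Delta+\ip{U-I}R=\ip U{\hat L}+\ip U{\cA(v)}\ge c\tr(Q\hat LQ)+c|v|_h.
\end{equation}
It remains to bound $\|\Delta\|_*$. We have $\|\Delta\|_*\le\tr(Q\hat LQ)+2\|P\Delta\|_*$ and, since $p\le h$,
\[
\|P\Delta\|_*\le\sqrt p\|R\|_F+|\cA(v)|_h+p|\tau|.
\]
Taking the trace of $R$ shows that
\begin{equation}\label{eq:tau}
n|\tau|\le\sqrt n\|R\|_F+\|\Delta\|_*.
\end{equation}
As $p\le n/4$, these bounds imply $\|\Delta\|_*\le C(\tr(Q\hat LQ)+|v|_h+\sqrt h\|R\|_F)$. Combine this with eq.~\eqref{eq:trace} and $\|U-I\|_F\le C\sqrt h$.
\end{proof}

\begin{thm}\label{thm:exact}
Assume eq.~\eqref{eq:range} and $Z\in\Omega$. Every parameter $(\beta,L,\sigma^2)$ with $\rnk L\le p$ and $\mu(L)\le1/2-\eps$ is the unique solution of program \eqref{eq:sdp} for its covariance matrix $K$.
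\end{thm}

\begin{proof}
Let $(\hat\beta,\hat L,\hat\sigma^2)$ be feasible with $\tr\hat L\le\tr L$. Lemma~\ref{lem:key} applies with $v=\hat\beta-\beta$ and a value of $\tau$ for which $R=0$. Since $\tr\Delta\le0$, it gives $v=0$ and $\Delta=0$. Hence also $\hat\sigma^2=\sigma^2$.
\end{proof}

\subsection{The thresholds cannot be improved}

\begin{prop}\label{prop:sharp}\leavevmode
\begin{enumerate}
\item[(i)] If $d\ge n(n+1)/2$, then for any $Z$ there are distinct parameters with $L=0$ and the same covariance matrix.
\item[(ii)] If $d\ge2$ and $Z\in\Omega$, there are distinct parameters with $\rnk L=1$, $\mu(L)\le1/2+\eps$ and the same covariance matrix.
\item[(iii)] If $d\ge2p$, there are two parameters with $\rnk L\le p$ and the same covariance matrix that differ in exactly $2p$ marker variances.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The $d+1$ symmetric matrices $I,z_1z_1^T,\dots,z_dz_d^T$ are linearly dependent. Perturb strictly positive values of $(\beta,\sigma^2)$ along a dependency.

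(ii) Use eq.~\eqref{eq:example}. By Lemma~\ref{lem:regular}(b), $\mu(x_1x_1^T)\le1/2+4\eta<1/2+\eps$. By continuity, $\mu(x_ax_a^T)<1/2+\eps$ for all $a$ near one.

(iii) Add copies of eq.~\eqref{eq:example} for $p$ disjoint pairs of markers, and take two values of $a$.
\end{proof}

\section{Estimation from finitely many genes}\label{sec:finite}

We fix $Z\in\Omega$ and let $y_1,\dots,y_m$ be independent $\mathcal N(0,K)$ vectors. Probabilities now refer to these vectors. Write
\[
K_0=\cZ(\beta)+\sigma^2I,\qquad\|K_0\|\le\kappa,\qquad\nu=\kappa\sqrt{n/m}.
\]
Let $\mathcal P$ be the orthogonal projection, in the space of symmetric matrices, onto the span of $I$ and the $z_kz_k^T$.

The sampling error $S-K$ grows with the strength of the confounders. Because Lemma~\ref{lem:key} holds uniformly over latent spaces, we can absorb the large part of this error into the latent component.

\begin{lem}\label{lem:noise}
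Assume eq.~\eqref{eq:range}, $\rnk L\le p$, $\mu(L)\le1/2-\eps$ and $m\ge Cn$. With high probability,
\[
S=\alpha K_0+L'+E,
\]
where $1-p/m\le\alpha\le1$, $L'\succeq0$, $\rnk L'\le p$, $\mu(L')\le(1-\eps)/2$, and
\[
\|L'-L\|_*\le C\sqrt{n/m}\,\tr L,\qquad\|E\|\le C\nu,\qquad\|\mathcal PE\|_F\le C\nu\sqrt h.
\]
\end{lem}

\begin{proof}
Split the spectral decomposition of $L$ as $X_1X_1^T+L_2$. Here $X_1$ has $r\le p$ orthogonal columns of squared norm greater than $\kappa$, and $\|L_2\|\le\kappa$. Put $K_1=K_0+L_2$, so that $\|K_1\|\le2\kappa$. We may represent the data matrix as $X_1H+G$, where $H\in\R^{r\times m}$ is standard Gaussian and $G$ is independent of $H$ with independent $\mathcal N(0,K_1)$ columns. If $r=0$, the terms involving $H$ are absent.

Let $H^+$ be the pseudo-inverse of $H$, $\Pi=H^+H$, $\tilde X=X_1+GH^+$ and $\alpha=1-r/m$. The stated decomposition holds with
\[
L'=\tilde X\,\frac{HH^T}m\,\tilde X^T+\alpha L_2,\qquad E=\frac{G(I-\Pi)G^T}m-\alpha K_1.
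\]
With high probability, $\|HH^T/m-I\|\le C\sqrt{n/m}$ and
\[
\|GH^+\|\le\|G\Pi\|\,\|H^+\|\le C\sqrt{\kappa n/m}.
\]
The columns of $X_1$ have norm greater than $\sqrt\kappa$. The range of $L'$ is therefore spanned by a perturbation, of operator norm at most $C\sqrt{n/m}$, of an orthonormal basis of the range of $L$. The two projections differ in norm by at most $C\sqrt{n/m}\le\eps/2$, which bounds $\mu(L')$. Also $\|\tilde X-X_1\|_F\le C\sqrt{n/m}\|X_1\|_F$, which gives the bound on $\|L'-L\|_*$.

The matrix $E$ is distributed as $K_1^{1/2}(G_0G_0^T-(m-r)I)K_1^{1/2}/m$, with $G_0\in\R^{n\times(m-r)}$ standard Gaussian. Hence $\|E\|\le C\nu$ with high probability. For symmetric $M$ with $\|M\|_F=1$, we have $\E\ip EM^2\le8\kappa^2/m$, so $\E\|\mathcal PE\|_F^2\le8\kappa^2(d+1)/m$.

The set $\{\|G_0\|\le3\sqrt m\}$ has probability at least $1-e^{-m/2}$. On it, $\|\mathcal PE\|_F$ is a $12\kappa/\sqrt m$-Lipschitz function of $G_0$. Extend this function to all $G_0$ with the same Lipschitz constant. By Markov's inequality, the extension has median at most $C\kappa\sqrt{(d+1)/m}$. Gaussian concentration then gives $\|\mathcal PE\|_F\le C\kappa\sqrt{(d+n)/m}\le C\nu\sqrt h$ with high probability.
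\end{proof}

\begin{thm}\label{thm:rate}
There is $C_3=C_3(b,\eps)$ with the following property. Assume eq.~\eqref{eq:range} and $Z\in\Omega$. Let $\rnk L\le p$, $\mu(L)\le1/2-\eps$, $\|K_0\|\le\kappa$, $m\ge C_3n$ and $\lambda=C_3\kappa\sqrt{n/m}$. With probability at least $1-Ce^{-cn}$, every solution of eq.~\eqref{eq:est} satisfies
\[
\ell_\lambda(\hat\beta-\beta)\le C\kappa^2\,\frac{d+np}m,\qquad
\|\hat L-L\|_*\le C\sqrt{\frac nm}\Bigl(\tr L+\kappa p+\frac{\kappa d}n\Bigr).
\]
\end{thm}

\begin{proof}
Work on the event of Lemma~\ref{lem:noise}. Put $v=\hat\beta-\alpha\beta$, $\Delta=\hat L-L'$ and $T=|v|_h+\|\Delta\|_*$. Define $R$ and $\tau$ by
\[
R=\cZ(v)+(\hat\sigma^2-\alpha\sigma^2)I+\Delta=\cA(v)+\tau I+\Delta.
\]
Comparison with the feasible point $(\alpha\beta,L',\alpha\sigma^2)$ gives
\[
\tfrac12\|R\|_F^2+\lambda\tr\Delta\le\ip ER.
\]
We bound the three parts of $\ip ER$. First, for any splitting $v=x+y$,
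\[
\ip E{\cA(v)}\le2b^2\|E\|\,\|x\|_1+C_0\|\mathcal PE\|_F\|y\|_2,
\]
so $\ip E{\cA(v)}\le C\nu|v|_h$. Second, eq.~\eqref{eq:tau} gives $|\tau\tr E|\le\|\mathcal PE\|_F\|R\|_F+\|E\|\,\|\Delta\|_*$. Third, $\ip E\Delta\le\|E\|\,\|\Delta\|_*$. Applying Lemma~\ref{lem:key} to $L'$, we obtain
\[
\tfrac12\|R\|_F^2+c\lambda T\le C\nu T+C(\lambda+\nu)\sqrt h\,\|R\|_F.
\]
The constants here do not depend on $C_3$. For $C_3$ large, the term $C\nu T$ can be absorbed on the left, and maximizing over $\|R\|_F$ gives $T\le C\lambda h$.

Because $\beta\ge0$, we have $\sum_k\beta_k^2\|z_k\|_2^4\le\|K_0\|_F^2\le n\kappa^2$. Hence $|(1-\alpha)\beta|_h\le2\kappa\sqrt{nh}\,p/m\le2\nu h$. The error $\delta=\hat\beta-\beta$ thus satisfies $|\delta|_h\le C\lambda h$, and by eq.~\eqref{eq:norm},
\[
\ell_\lambda(\delta)\le\lambda|\delta|_h+|\delta|_h^2/h\le C\lambda^2h.
\]
Also $\|\hat L-L\|_*\le T+\|L'-L\|_*$. Both claims now follow from eq.~\eqref{eq:h}.
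\end{proof}

\begin{thm}\label{thm:lower}
Let $Z\in\Omega$, $m\ge(1+d/n)^2$ and $\lambda=C_3\kappa\sqrt{n/m}$. For every estimator $\hat\beta$ there is a parameter with $L=0$, $\sigma^2=\kappa/2$ and $\|K_0\|\le\kappa$ under which
\[
\Prob\bigl(\ell_\lambda(\hat\beta-\beta)\ge c\kappa^2d/m\bigr)\ge1/7.
\]
\end{thm}

\begin{proof}
We use Assouad's hypercube argument. Draw $\beta$ uniformly from $\{0,a\}^d$, where $a=c\kappa/\sqrt m\le\lambda$. For $c$ small, Lemma~\ref{lem:regular}(b) ensures $\|K_0\|\le\kappa$.

Raising one $\beta_k$ from $0$ to $a$ changes the law of the data by a Kullback--Leibler divergence of $\frac m2(u-\log(1+u))\le mu^2/4$, where $u=az_k^TK_0^{-1}z_k\le4a/\kappa$. For $c$ small, Pinsker's inequality bounds the total variation distance by $1/2$. If $\hat\beta$ is rounded to $\{0,a\}^d$, each coordinate is therefore wrong with probability at least $1/4$.

The expected number of wrong coordinates is at least $d/4$, so at least $d/8$ are wrong with probability at least $1/7$. The same then holds for some fixed $\beta$. Each wrong coordinate contributes at least $a^2/4$ to the loss.
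\end{proof}

\end{document}
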